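# A Short Proof of Bartlett's Oracle Inequality for Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett showed that, for models ordered by inclusion, a multiplicative comparison between true and empirical excess risks leads to an oracle inequality for penalized empirical risk minimization, with a remainder of the order of the estimation error bound. His proof uses three lemmas and two cases, and a shorter proof by Koltchinskii uses three cases. We give a proof with no lemmas and no case analysis. It applies each of the two comparison inequalities once, in a class that contains both the selected function and its competitor, and adds them. The argument gives a slightly better constant than Bartlett's and covers a wider range of penalties.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent pairs with a common distribution on $\mathcal X\times\mathcal Y$, and let $\ell$ be a non-negative loss function. The risk and the empirical risk of a predictor $f:\mathcal X\to\mathcal Y$ are

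$$R(f)=\mathbf E\,\ell(Y,f(X)),\qquad \hat R(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)).$$

Given function classes $\mathcal F_1,\mathcal F_2,\ldots$, write

$$\hat f_k=\arg\min_{f\in\mathcal F_k}\hat R(f),\qquad f_k^*=\arg\min_{f\in\mathcal F_k}R(f).$$

Enlarging a class can only decrease $R(f_k^*)$, but it tends to increase the estimation error $R(\hat f_k)-R(f_k^*)$. Complexity penalization balances these effects by charging a penalty $p_k$ for the class $\mathcal F_k$ and returning

$$f_n=\hat f_{\hat m},\qquad \hat m=\arg\min_k\left(\hat R(\hat f_k)+p_k\right).$$

Throughout, these minima are assumed to be finite and attained, and ties may be broken arbitrarily.

An *oracle inequality* bounds $R(f_n)$ by $\inf_k(R(f_k^*)+cp_k)$ for a constant $c$. One is easily obtained when $p_k$ bounds $|R-\hat R|$ uniformly on $\mathcal F_k$ (see, for example, Bartlett et al., 2002). Such penalties are typically of order at least $n^{-1/2}$, whereas the estimation error can be of order close to $n^{-1}$. The following result, Theorem 4 of Bartlett (2008), allows penalties of the smaller order when the classes are nested.

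**Theorem 1** (Bartlett)**.** *Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, let $0<\epsilon_1\le\epsilon_2\le\cdots$, and set $p_k=7\epsilon_k/2$. Suppose that the sample satisfies, for all $k$ and all $f\in\mathcal F_k$,*

$$R(f)-R(f_k^*)\le 2\left(\hat R(f)-\hat R(f_k^*)\right)+\epsilon_k,\tag{1}$$

$$\hat R(f)-\hat R(f_k^*)\le 2\left(R(f)-R(f_k^*)\right)+\epsilon_k.\tag{2}$$

*Then*

$$R(f_n)\le\inf_k\left(R(f_k^*)+9\epsilon_k\right).$$

The theorem was announced by Bartlett and Mendelson (2006). Mendelson and Neeman (2010) use a version of it to analyze regularization in kernel classes, and Arlot and Bartlett (2011) give related inequalities for nested models under margin conditions.

Bartlett's proof treats the cases $k\ge\hat m$ and $k\le\hat m$ separately, in three lemmas. In each case it compares $f_k^*$ with $f_{\hat m}^*$, and then $f_{\hat m}^*$ with $f_n$. The simplest earlier proof that we know of is due to Koltchinskii (2006, Lemma 1), who takes $p_k=4\epsilon_k$ and measures empirical excess risk from $\hat f_k$ rather than $f_k^*$. He gives a different argument for each of three cases: $k\ge\hat m$; $k<\hat m$ with $\epsilon_k\ge\epsilon_{\hat m}/9$; and $k<\hat m$ with $\epsilon_k<\epsilon_{\hat m}/9$.

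This note replaces the case analysis with a single computation. Its ingredients are familiar. Both earlier proofs apply (1) or (2), according to the case, in the larger of $\mathcal F_k$ and $\mathcal F_{\hat m}$. Working in a space that contains both competing models is also a standard device in least squares model selection (see, for example, Birgé and Massart, 2001). Our observation is that one fixed linear combination of (1) and (2) gives the result, whichever class is larger and whatever the ratio $\epsilon_k/\epsilon_{\hat m}$.

## 2 Oracle inequalities

The computation uses only a lower bound on the penalty, so we state the result in that form.

**Theorem 2.** *Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, and let $p_k\ge3\epsilon_k\ge0$ for all $k$. If the sample satisfies (1) and (2) for all $k$ and all $f\in\mathcal F_k$, then*

$$R(f_n)\le\inf_k\left(R(f_k^*)+\frac52\,p_k\right).$$

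Theorem 1 follows at once: for $p_k=7\epsilon_k/2$, the remainder is $35\epsilon_k/4\le9\epsilon_k$.

The statement concerns a fixed sample, so $\epsilon_k$ and $p_k$ may depend on the data, and the conclusion is at least as probable as the hypotheses. Neither sequence has to be monotone. (Bartlett's proof uses the monotonicity of $\epsilon_k$. Koltchinskii assumes it too, although his argument does not need it.)

## 3 Proof

*Proof of Theorem 2.* By the definitions of $\hat m$ and $\hat f_i$,

$$\hat R(f_n)-\hat R(f)\le p_i-p_{\hat m}\qquad\text{for all } i \text{ and all } f\in\mathcal F_i.\tag{3}$$

Fix $k$ and let $j=\max\{k,\hat m\}$, so that $\mathcal F_j$ contains both $f_n$ and $f_k^*$. In this class, (1) for $f_n$ and (2) for $f_k^*$ can be written as

$$\begin{aligned}
2\left(R(f_n)-R(f_j^*)\right)&\le4\left(\hat R(f_n)-\hat R(f_j^*)\right)+2\epsilon_j,\\
2\left(R(f_j^*)-R(f_k^*)\right)&\le\hat R(f_j^*)-\hat R(f_k^*)+\epsilon_j.
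\end{aligned}$$

Adding them gives

$$\begin{aligned}
2\left(R(f_n)-R(f_k^*)\right)
&\le3\left(\hat R(f_n)-\hat R(f_j^*)\right)+\left(\hat R(f_n)-\hat R(f_k^*)\right)+3\epsilon_j\\
&\le4(p_j-p_{\hat m})+p_k\qquad\text{(by (3) and } 3\epsilon_j\le p_j\text{)}\\
&\le5p_k,
\end{aligned}$$

where the last step holds because $p_j\le\max\{p_k,p_{\hat m}\}\le p_k+p_{\hat m}$. $\square$

We close with two remarks, neither of which is needed for Theorems 1 and 2. First, the proof applies equally to Koltchinskii's form of the hypotheses. There the reference value $\hat R(f_j^*)$ becomes $\hat R(\hat f_j)$, and (3) holds for $\hat f_j$ just as it does for $f_j^*$.

Second, distinguishing the two values of $j$ improves the constant a little. If $j=\hat m$, the second line of the last display gives $R(f_n)-R(f_k^*)\le p_k/2$. If $j=k$, then (1) and (3) alone give $R(f_n)-R(f_k^*)\le2p_k+\epsilon_k$, as in Koltchinskii's first case. Thus $5p_k/2$ can be replaced by $2p_k+\epsilon_k$. This equals $9\epsilon_k$ for Koltchinskii's penalty, $8\epsilon_k$ for Bartlett's, and $7\epsilon_k$ for $p_k=3\epsilon_k$.

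## References

Arlot, S. and Bartlett, P. L. (2011). Margin-adaptive model selection in statistical learning. *Bernoulli*, 17(2):687–713.

Bartlett, P. L. (2008). Fast rates for estimation error and oracle inequalities for model selection. *Econometric Theory*, 24(2):545–552. Numbering as in the preprint of July 9, 2007.

Bartlett, P. L., Boucheron, S., and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48:85–113.

Bartlett, P. L. and Mendelson, S. (2006). Discussion: Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34(6):2657–2663.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society*, 3(3):203–268.

Koltchinskii, V. (2006). Rejoinder: Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34(6):2697–2706.

Mendelson, S. and Neeman, J. (2010). Regularization in kernel learning. *Annals of Statistics*, 38(1):526–565.
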